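\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumitem}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Ares}{A_{\mathrm{res}}}
\newcommand{\At}{\widetilde{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\lmax}{\lambda_{\max}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}

\title{Self-Sizing Attention without Stationarity:\\
Optimal Head Counts for the Incremental Transformer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Incremental Transformer (INCRT) adds an attention head whenever a
residual operator has an eigenvalue above a threshold $\theta$. Its
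convergence theorem and its head-count bound are derived as though that
operator were fixed. During training it changes at every step.

This paper proves guarantees of both kinds for an arbitrary sequence of
indefinite operators of norm at most $\kappa\theta$, with no spectral gap
and no limit on the drift. Let $k$ be the size of the smallest architecture
that, in hindsight, meets the threshold $(1-\eps)\theta$ on the whole
sequence. A growth-and-pruning rule that does not know $k$ is sufficient
after every batch, keeps at most $(2+\delta)k/\eps$ heads, and changes only
$O_\delta((k/\eps)\log(2\kappa/\eps))$ times. The size is optimal up to a
factor arbitrarily close to two, and the number of changes up to a constant.

Without pruning, and for $\eps=1/2$, the worst-case head count is
$\Theta(k\kappa^2)$ if a head captures any direction above the threshold,
$\Theta(k\kappa)$ if it captures the dominant eigenvector, and
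$\Theta(k\log\kappa)$ if it also captures the minor one. The minor
direction, previously credited with a factor of at most two, thus improves
the dependence on $\kappa$ exponentially.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Most heads of a trained Transformer can often be deleted at little cost
\cite{voita,michel}, which suggests that their number should be computed
from the task. Cirrincione's Incremental Transformer \cite{incrt} does so.
It builds a symmetric operator from the current batch and attention weights,
projects out the directions that existing heads have captured, and adds a
head if what remains has an eigenvalue above $\theta$. Its main results
\cite[Theorems 6 and 7]{incrt} state that growth and pruning stop at a
sufficient configuration with no redundant head, and that the number of
heads is of order
\begin{equation}\label{eq:old}
  \kappa_T^2\log(\Gamma^{(0)}/\theta),\qquad \kappa_T=\Gamma^{(0)}/\delta_0 .
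\end{equation}
Here $\Gamma^{(0)}$ is the initial Frobenius norm and $\delta_0$ is the
least energy captured by a head.

Both proofs subtract squared eigenvalues from the residual energy at each
birth and add up the decrements. This is valid when the operator stays the
same. In training, each batch and each gradient step alters it, and the
conclusions can then fail. Suppose that long phases of
$2\theta(e_1e_1^\top-e_2e_2^\top)$ alternate with long phases of
$2\theta(e_3e_3^\top-e_4e_4^\top)$. A rule that prunes heads carrying no
current energy deletes and recreates the same heads for ever, although two
fixed heads would serve throughout.

The usual remedy is to assume slow drift and a spectral gap. It does not
help here, since the transitions in the example can be made as slow as one
likes. The present paper leaves the drift unrestricted and compares the
online architecture with the best fixed architecture for the same operators.
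The residual energy is replaced by a Lyapunov function that measures how
much of that unknown architecture remains uncaptured. This function does not
involve the current operator, so drift cannot raise it.

Section~\ref{sec:background} discusses earlier work and
Section~\ref{sec:model} defines the rules. Section~\ref{sec:theory} states
the guarantees and Section~\ref{sec:optimal} the lower bounds.
Section~\ref{sec:discussion} examines their scope.

\paragraph{Contributions.}
Theorem~\ref{thm:homeo} (homeostatic convergence) gives a modified pruning
rule that terminates on every bounded sequence. It bounds the number of
events independently of the dimension and of the length of training, and it
bounds the size against \emph{every} competing architecture.
Theorem~\ref{thm:law} (head-count law) shows that the bidirectional gate
obeys a law of the form \eqref{eq:old} on every bounded sequence, with the
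optimal size $k$ in place of $\kappa_T^2$. Theorem~\ref{thm:oja} determines
the cost of omitting the minor direction. Theorem~\ref{thm:lower} shows that
no online rule improves on the first two theorems by more than constant
factors.

\section{Background and Related Work}
\label{sec:background}

\subsection{Self-Sizing Transformers}

DDCL-INCRT \cite{ddcl} combines INCRT with a prototype layer. It inherits
finite convergence from \cite{incrt} and assumes a spectral gap bounded
below. Runtime-INCRT \cite{runtime} grows and prunes heads during
reinforcement learning, using an effective-rank signal. Its convergence
statement (Proposition~11 there) has a preset cap on the heads and assumes
that the signal has a limit. None of these hypotheses is made here.

\subsection{Greedy Bases and Lifelong Learning}

For operators $a_ta_t^\top$, the growth rule is the greedy construction of a
subspace close to a set of vectors. Binev et al.\ \cite{binev} and DeVore,
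Petrova and Wojtaszczyk \cite{dpw} compared that construction with
Kolmogorov widths, and Haasdonk \cite{haasdonk} treated its POD variant. An
$O(k\log\kappa)$ count for vectors follows from \cite[Corollary 3.3]{dpw}.
The closest precedent for pruning is the lifelong learner of Cao, Liu and
Vempala \cite{clv}. It adds $k$ times a logarithmic number of feature
vectors and, given $k$, compresses them to $O(k)$ dimensions by a
semidefinite program. The form $k\log\kappa$ is therefore known for vectors.

The operators of INCRT have trace zero, and the vector theory does not
extend to them by taking absolute values. Let $v,w_1,w_2,\dots$ be
orthonormal and put $A_t=vw_t^\top+w_tv^\top$. Projecting out the single
direction $v$ annihilates every $A_t$. Yet no small subspace captures all
the matrices $|A_t|=vv^\top+w_tw_t^\top$, or all the eigenvectors
$v\pm w_t$. Small architectures here correspond to large, nearly isotropic
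subspaces, whose analogy with independent sets is developed for alternating
forms in \cite{bei}.

\subsection{Potentials and Eviction}

Log-determinant potentials are standard in online linear algebra; see, for
example, \cite{cmp}. The pruning step below is a multiplicative version of
the eviction steps in Young's Landlord algorithm \cite{young} and Liberty's
Frequent Directions \cite{liberty}. The random probe is one step of the
randomised range finder \cite{hmt}. What is added to these tools is a
progress inequality for indefinite operators (Lemma~\ref{lem:gate}) and a
multiscale analysis of the one-sided gate. Table~\ref{tab:summary} lists the
resulting bounds.

\begin{table}[t]
\centering\small
\caption{Worst-case guarantees, with $k=k(\theta/2)$ and $\kappa\ge 8$.}
\label{tab:summary}
\begin{tabular}{llll}
\toprule
Rule & Operators & Heads & Births\\
\midrule
INCRT as analysed in \cite{incrt} & fixed & Eq.~\eqref{eq:old} & Eq.~\eqref{eq:old}\\
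Any direction above threshold & arbitrary & $\Theta(k\kappa^2)$ & $\Theta(k\kappa^2)$\\
Dominant eigenvector & arbitrary & $\Theta(k\kappa)$ & $\Theta(k\kappa)$\\
Bidirectional gate & arbitrary & $\Theta(k\log\kappa)$ & $\Theta(k\log\kappa)$\\
Algorithm~\ref{alg:main} & arbitrary & $\Theta(k)$ & $\Theta(k\log\kappa)$\\
Every online rule & arbitrary & $\Omega(k)$ & $\Omega(k\log\kappa)$\\
\bottomrule
\end{tabular}
\end{table}

\section{The Architecture and Its Growth Rules}
\label{sec:model}

\subsection{Notation}

Write $|\cdot|$ for the Euclidean norm, $\norm{\cdot}$ for the spectral norm
and $\norm{\cdot}_F$ for the Frobenius norm. Logarithms are natural. At step
$t$, INCRT forms
\begin{equation}\label{eq:op}
  A_t=\tfrac12\bigl(X_t^\top X_tM_t+M_t^\top X_t^\top X_t\bigr)\in\R^{d\times d},
\end{equation}
where $X_t$ holds the tokens and $M_t$ is the mean antisymmetric part of the
attention weight products. The architecture is represented by the subspace
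$\Q$ of captured directions, initially $\{0\}$. With $P$ the orthogonal
projector onto $\Q^\perp$, the residual operator is $\Ares=PA_tP$.

The only standing assumption is that the $A_t$ are symmetric and
\[
  \norm{A_t}\le\Gamma=\kappa\theta,\qquad \kappa\ge1 .
\]
They may depend in any way on the data, the weights and the earlier
architectures. In particular, the results apply to each layer of a deep
network while the other layers change.

A subspace $\Q$ is \emph{$\phi$-sufficient} for $A$ if $\norm{PAP}\le\phi$.
At $\phi=\theta$ this implies the stopping test $\lmax(\Ares)\le\theta$ of
\cite{incrt}. The \emph{directional width} of a family of operators is
\[
  k(\phi)=\min\{\dim\Q:\ \Q\text{ is $\phi$-sufficient for every member of the family}\}.
\]
Unless another family is named, it is the sequence $(A_t)$ that actually
occurs. The energy criterion $\norm{PAP}_F\le\phi$, which is also used in
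\cite{incrt}, defines $k_F(\phi)$ in the same way.

\subsection{The Gates}

A unit vector $u$ is \emph{$\xi$-accurate} for a symmetric matrix $A$ if
$|u^\top Au|\ge(1-\xi)\norm{A}$. It need not be close to any particular
eigenvector. The Lanczos method finds such a vector with high probability in
$O(\xi^{-1/2}\log d)$ matrix--vector products, whatever the spectral gaps
\cite{kw}.

Four rules without pruning are considered. Each \emph{birth} creates one
head and adds the directions it captures to $\Q$.
\begin{description}[leftmargin=1.5em]
\item[Threshold rule.] Capture any unit $u\in\Q^\perp$ with
  $u^\top A_tu>\theta$.
\item[Oja rule.] If $\lmax(\Ares)>\theta$, capture an exact eigenvector for
  $\lmax(\Ares)$.
\item[Bidirectional rule.] If $\norm{\Ares}>\theta$, capture two probes
  $u^+,u^-\in\Q^\perp$, aimed at the largest and smallest eigenvalues. The
  gate has error $\xi$ if at least one probe is $\xi$-accurate for $\Ares$.
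\item[Random rule.] If $\norm{\Ares}_F>\theta$, capture
  $\Ares g/|\Ares g|$, where $g$ is a fresh standard Gaussian vector.
\end{description}
The basis update in \cite[Section 3.3]{incrt} follows the Oja rule, and the
rank-two deflation in the proof of \eqref{eq:old} follows the bidirectional
rule. The upper bounds below allow several births in one step and allow
births to be skipped. Dwell times and additional trigger conditions are
therefore covered.

\subsection{The Complete Algorithm}

To avoid the cycle of Section~\ref{sec:intro}, pruning must remember which
directions have been useful. Algorithm~\ref{alg:main} keeps a \emph{credit
matrix} $Y\succeq I$ and takes $\Q=\range(Y-I)$, with one head per
dimension. An \emph{event} is one pass through its inner loop. Growth adds
at most one dimension to $\Q$. Pruning discounts all credits until the
smallest is exhausted, and so replaces $\Q$ by a proper subspace. No past
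batch is stored.

\begin{algorithm}[t]
\caption{Growth and pruning with a credit matrix.}
\label{alg:main}
\begin{algorithmic}[1]
\Require $\theta>0$, $\kappa\ge1$, $\eps\in(0,1]$, $\delta\in(0,1/10]$
\State $\Lambda\gets\kappa/(\delta\eps)$;\quad
  $T\gets\lceil\delta^{-3}\log\Lambda\rceil$;\quad $Y\gets I$;\quad $j\gets0$
\For{each step $t$}
  \While{$\Q=\range(Y-I)$ is not $\theta$-sufficient for $A_t$}
    \State $j\gets j+1$;\quad $\At\gets Y^{-1/2}A_tY^{-1/2}$
    \State \textbf{Gate:} find a $(\delta^2\eps/8)$-accurate $u_0$ for $\At$;\quad
      $u\gets\At u_0/|\At u_0|$
    \State \textbf{Grow:} $Y\gets Y+\delta\,Y^{1/2}uu^\top Y^{1/2}$
    \If{$\rank(Y-I)>\lceil j/T\rceil$}
      \State \textbf{Prune:} divide the eigenvalues of $Y$ that exceed $1$
        by the least of them
    \EndIf
  \EndWhile
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Theoretical Foundations}
\label{sec:theory}

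The analysis begins with the progress made by one gate decision. Convergence
and the head-count law follow from it, and the one-sided rules are treated
last. Appendix~\ref{app:proofs} contains the proofs.

\subsection{Progress of the Gate}

Let $V\in\R^{d\times k}$ have orthonormal columns spanning a reference
architecture, and put $\Pi=VV^\top$. For a parameter $L\ge0$ and
$0\preceq Z\preceq I$, define
\[
  \Psi(Z)=\log\det(I_k+L\,V^\top ZV).
\]
This function is monotone in $Z$ and takes values in $[0,k\log(1+L)]$. At
$Z=P$ it is a regularised log-volume of the uncaptured part of the
reference. The matrix $V$ appears only in the analysis.

\begin{lemma}[Progress without a spectral gap]
\label{lem:gate}
Let $0\le\phi<\tau<\theta$ and
$1+L=\frac{\Gamma}{\tau}\bigl(1+\frac{\Gamma}{\tau-\phi}\bigr)$. Let $A$ be
symmetric with $\norm{A}\le\Gamma$, and let $\range V$ be $\phi$-sufficient
for $A$. Suppose that $0\preceq Z\preceq I$, that $\At=Z^{1/2}AZ^{1/2}$ has
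norm greater than $\theta$, and that $u$ is $\xi$-accurate for $\At$ with
$\xi<1-\tau/\theta$. Then, for $0<\gamma\le1$,
\[
  \Psi\bigl(Z^{1/2}(I-\gamma uu^\top)Z^{1/2}\bigr)\le
  \Psi(Z)-\frac{\gamma}{2}\Bigl(\sqrt{1-\tau/\theta}-\sqrt{\xi}\Bigr)^2 .
\]
\end{lemma}

The decrement does not depend on $\Gamma$, which enters only through the
logarithmic range of $\Psi$. This requires $u$ to come from the end of the
spectrum with the larger \emph{modulus}, and so the gate must examine both
ends.

\subsection{Homeostatic Convergence and the Head-Count Law}

\begin{theorem}[Homeostatic convergence under arbitrary drift]
\label{thm:homeo}
Run Algorithm~\ref{alg:main} on any finite or infinite sequence with
$\norm{A_t}\le\kappa\theta$. Put $\phi=(1-\eps)\theta$, $k=k(\phi)$ and
$\beta=\eps(1-4\delta)/2$. Let $V$ attain $k(\phi)$, take $L$ from
Lemma~\ref{lem:gate} with $\tau=\phi+\delta\eps\theta$, and define
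\[
  W=\Psi(Y^{-1})+\beta\log\det Y\ \ge0 .
\]
\begin{enumerate}[label=\upshape(\roman*),leftmargin=2.2em]
\item $W$ is constant between events. It falls by at least $\delta^2\eps/2$
  at every event $j$ with $\lceil j/T\rceil+1\ge k/\beta$.
\item The total number of events is at most
  $\dfrac{10k}{\delta^3\eps}\log\dfrac{\kappa}{\delta\eps}$.
\item After each step $t$, the architecture is $\theta$-sufficient for $A_t$
  and satisfies
  \[
    \dim\Q\le(2+26\delta)\,k/\eps .
  \]
\end{enumerate}
\end{theorem}

The architecture therefore becomes constant, and it is then sufficient for
every later batch, even if the operators never converge. Its size bound
involves neither $\kappa$ nor $d$. The theorem applies to each prefix of the
run, so $k$ in (iii) may be taken as the width of $A_1,\dots,A_t$. If every
operator recurs infinitely often, the final architecture is sufficient for
all of them, and its size $K^*$ obeys
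\[
  k(\theta)\le K^*\le\frac{2+26\delta}{\eps}\,k\bigl((1-\eps)\theta\bigr).
\]

\begin{theorem}[Head-count law]
\label{thm:law}
Let $0<\eps\le1$ and $\phi=(1-\eps)\theta$.
\begin{enumerate}[label=\upshape(\roman*),leftmargin=2.2em]
\item Use the bidirectional rule with gate error at most $\eps/8$. During
  any set of steps, the number of births is at most
  \[
    \frac{16\,k(\phi)}{\eps}\log\frac{6\kappa^2}{\eps},
  \]
  where $k(\phi)$ is the width of the operators at those steps.
\item Let the $A_t$ be chosen, possibly adaptively, from a fixed family of
  symmetric matrices of Frobenius norm at most $\kappa\theta$. The expected
  number of births under the random rule is at most
  \[
    \frac{5\,k_F(\phi)}{\eps}\log\frac{17\kappa^2}{\eps^2},
  \]
  where $k_F(\phi)$ refers to that family.
\end{enumerate}
\end{theorem}

Because part (i) holds for any set of steps, an early transient or a few
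outlying batches cost only the heads born during them. Part (ii) covers the
energy criterion with one matrix--vector product per birth.

\begin{remark}[Comparison with the original law]
Let the operator be fixed, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$,
and let the gates be exact. After $j$ bidirectional births the eigenvalues
$\lambda_{j+1},\dots,\lambda_{d-j}$ remain. By the Courant--Fischer theorem,
growth stops at some $K^*\le k(\theta)$. Also
$K^*\delta_0^2\le\norm{A}_F^2$, so $K^*\le\kappa_T^2$. The logarithm in
\eqref{eq:old} is thus unnecessary for a fixed operator. Nor is
\eqref{eq:old} a lower bound: $\operatorname{diag}(\Gamma,-\Gamma)$ takes one
head for every $\theta<\Gamma$. The logarithm becomes necessary when the
operator moves (Theorem~\ref{thm:lower}).
\end{remark}

\begin{remark}[Why a random probe]
Extreme eigenvectors fail under the energy criterion. Let $S$ be fixed, with
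five eigenvalues $\theta/\sqrt{10}$, five eigenvalues $-\theta/\sqrt{10}$ and
all others zero. Put $A_t=S+(\theta/\sqrt8)(w_tw_t^\top-z_tz_t^\top)$, where
the $w_t,z_t$ are orthonormal vectors in $\ker S$. Each step triggers a
birth on $w_t,z_t$, after which the residual energy is exactly $\theta$. The
head count grows linearly with $d$, although $k_F(\theta/2)\le10$.
\end{remark}

\subsection{The Role of the Minor Direction}

\begin{theorem}[One-sided gates]
\label{thm:oja}
Let $\kappa\ge8$ and $k\ge1$. Consider the largest possible number of births,
over all dimensions and all sequences with $\norm{A_t}\le\kappa\theta$ and
$k(\theta/2)\le k$.
\begin{enumerate}[label=\upshape(\roman*),leftmargin=2.2em]
\item For the threshold rule it lies between $k\kappa^2/2$ and $16k\kappa^2$.
\item For the Oja rule it lies between $k\kappa/8$ and $928k\kappa$. On the
  sequence that gives the lower bound, the exact bidirectional rule creates
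  only $k$ heads.
\end{enumerate}
\end{theorem}

In \cite{incrt} the minor direction improves the count by a factor in
$[1/2,1]$. Once the operator moves, it changes the worst-case overhead from
$\kappa$ to $\log\kappa$. The reason is that a large negative eigenvalue can
push the dominant eigenvector away from the direction that all batches
share. Each one-sided head then captures only a fraction of order $1/\kappa$
of that direction.

The lower bound in (ii) has simple extreme eigenvalues at every birth, and
it survives arbitrarily slow drift. Indeed, raising each operator slowly
from zero and lowering it back changes neither its eigenvectors nor the
width.

\section{Optimality}
\label{sec:optimal}

An \emph{online rule} is any procedure that starts from $\Q=\{0\}$ and, after
seeing $A_t$, ensures $\lmax(PA_tP)\le\theta$. It may replace $\Q$ by a
subspace at no cost. Each birth adds at most two dimensions.

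\begin{theorem}[Lower bounds for all rules]
\label{thm:lower}
Let $\kappa\ge2$, $k\ge1$ and $\phi=(1-\eps)\theta$.
\begin{enumerate}[label=\upshape(\roman*),leftmargin=2.2em]
\item Let $0<\eps\le1/2$ and let $d$ be large enough. For every randomised
  online rule there is a fixed sequence with $\norm{A_t}_F\le\kappa\theta$
  and $k(\phi)\le k_F(\phi)\le k$ that forces at least
  $\frac{k}{4\eps}\log\frac{\kappa}{\eps}$ births with probability at least
  $1/2$.
\item Let $\eps,\delta\in(0,1)$. Suppose that a deterministic online rule
  keeps $\dim\Q\le K<d$, where $K+1<(1-\delta)k/\eps$. Then some sequence
  with $\norm{A_t}\le\kappa\theta$ and $k(\phi)\le k$ forces at least
  $e^{\delta^2k/4}-1$ births.
\item Assume the Unique Games Conjecture and $\mathrm{P}\ne\mathrm{NP}$. Fix
  $c\in(0,1)$ and an integer $\kappa>2/c$. No deterministic polynomial-time
  rule restores $\theta$-sufficiency at every step, keeps
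  $\dim\Q\le(2-c)k(0)$, and changes $\Q$ only $d^{O(1)}$ times.
\end{enumerate}
\end{theorem}

Part (i) matches Theorem~\ref{thm:law}, and Theorem~\ref{thm:homeo}(ii) at
$\delta=1/10$, in all three parameters $k$, $\eps$ and $\kappa$. Part (ii)
shows that a size below $k/\eps$ costs exponentially many events. Part (iii)
shows that, at $\eps=1$, the remaining factor two is conditionally
unavoidable for efficient rules.

\begin{remark}[The examples have the INCRT form]
Every traceless symmetric matrix $A$ has the form \eqref{eq:op}. It has a
unit vector with $x^\top Ax=0$, so by induction it has zero diagonal in some
orthonormal basis. In that basis take
$X^\top X=\operatorname{diag}(1,\dots,d)$, $M_{ii}=0$ and
$M_{ij}=2A_{ij}/(i-j)$. An example with $\phi>0$ becomes traceless on
appending the block $-(\tr A_t/m)I_m$, with $m$ so large that the block has
norm at most $\phi$. This preserves the width and all the spectral-norm
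lower bounds above. The operators used for
Theorem~\ref{thm:lower}(iii) are already traceless.
\end{remark}

\section{Discussion}
\label{sec:discussion}

The results separate two quantities that coincide for a fixed operator. The
number of heads a task needs is governed by its width $k$. The number of
births needed to find those heads online is of order $k\log\kappa$. A rule
without pruning keeps every head it has tried, and pruning removes this
logarithmic excess.

Four limitations should be noted. First, sufficiency is geometric, as in
\cite{incrt}. Nothing is proved about accuracy, no experiments are reported,
and the constants have not been optimised. Second, the width refers to the
whole run so far and can be close to $d$. The lower-bound operators have the
form \eqref{eq:op}, but they are not claimed to arise from gradient descent.
Third, Theorem~\ref{thm:homeo} concerns a modified algorithm, as the cycling
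example makes necessary. The pruned direction can be a combination of
earlier birth directions, so an implementation must change the basis of the
surviving heads.

Fourth, the reference architecture must control both ends of the spectrum.
This restriction is needed. If only $\lmax\le\phi$ is asked of the
reference, the proof of Theorem~\ref{thm:lower}(ii) applies to the operators
$(\theta'+\Gamma)x_tx_t^\top-\Gamma I$, with $\eps/(1+\kappa)$ in place of
$\eps$. Avoiding exponentially many births then takes about
$(1+\kappa)k/\eps$ dimensions.

\section{Conclusion}

Finite convergence and a logarithmic head-count law can be obtained without
a stationary operator or a spectral gap. A gate that examines both ends of
the spectrum achieves the optimal order of births. Combined with a credit
matrix, it also keeps the architecture within a factor of about $2/\eps$ of
the best fixed one at threshold $(1-\eps)\theta$.

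Two questions remain. One is the best leading constant in
Theorem~\ref{thm:homeo}(iii) for $\eps<1$, which lies between one and two.
The other is whether the same guarantees hold when pruning may only delete
an existing head, without a change of basis.

\appendix
\section{Proofs of Main Theorems}
\label{app:proofs}

For $D\succeq0$, write $|x|_D=(x^\top Dx)^{1/2}$. This is a seminorm.

\subsection{Proof of Lemma~\ref{lem:gate} (Progress of the Gate)}

\textit{Step 1 (Determinant identity).}
Put $B=\sqrt L\,Z^{1/2}V$, $H=I+BB^\top$ and $h=u^\top H^{-1}u\in(0,1]$. Then
$\Psi(Z)=\log\det(I+B^\top B)$ and $B(I+B^\top B)^{-1}B^\top=I-H^{-1}$. The
matrix determinant lemma gives
\begin{equation}\label{eq:det}
  \Psi\bigl(Z^{1/2}(I-\gamma uu^\top)Z^{1/2}\bigr)-\Psi(Z)
  =\log\bigl(1-\gamma(1-h)\bigr)\le-\gamma(1-h).
\end{equation}
This holds for every $L\ge0$ and every unit vector $u$.

\textit{Step 2 (Domination).}
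For $x\in\R^d$ put $a=|\Pi x|$ and $b=|x-\Pi x|$. Then
\[
  |x^\top Ax|\le\Gamma a^2+2\Gamma ab+\phi b^2
  \le\Bigl(\Gamma+\frac{\Gamma^2}{\tau-\phi}\Bigr)a^2+\tau b^2
  =\tau\bigl(|x|^2+La^2\bigr).
\]
Hence $\pm A\preceq\tau(I+L\Pi)$. Conjugating by $Z^{1/2}$ and using
$Z\preceq I$ gives $\pm\At\preceq\tau H$.

\textit{Step 3 (Angle estimate).}
Let $\mu=\norm{\At}>\theta$. After replacing $A$ by $-A$ if necessary,
$u^\top\At u\ge(1-\xi)\mu$. The vector $z=H^{-1}u$ satisfies
$u^\top z=z^\top Hz=h$. Therefore $|z|^2\le h$ and $z^\top\At z\le\tau h$.
In $\R^{d+1}$ define
\[
  \hat u=(u,0),\qquad
  \hat z=h^{-1/2}\bigl(z,\sqrt{h-|z|^2}\bigr),\qquad
  D=\mu I-(\At\oplus0).
\]
Both vectors have unit length and their inner product is $\sqrt h$, so
$|\hat z-\sqrt h\,\hat u|^2=1-h$. Moreover $0\preceq D\preceq2\mu I$,
$|\hat z|_D^2\ge\mu-\tau$ and $|\hat u|_D^2\le\xi\mu$. By the triangle
inequality,
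\[
  \sqrt{\mu-\tau}\le|\hat z-\sqrt h\,\hat u|_D+\sqrt h\,|\hat u|_D
  \le\sqrt{2\mu(1-h)}+\sqrt{\xi\mu}.
\]
Thus $\sqrt{2(1-h)}\ge\sqrt{1-\tau/\theta}-\sqrt\xi>0$. Substituting in
\eqref{eq:det} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:homeo} (Homeostatic Convergence)}

If $k=0$, no event occurs. Let $k\ge1$. Note that $\Lambda\ge10$,
$1-\tau/\theta=(1-\delta)\eps$ and $\tau\ge\delta\theta$. It follows that
$1+L\le\Lambda(1+\Lambda)\le\Lambda^3$.

\textit{Step 1 (The gate).}
Since $Y^{-1/2}$ is the identity on $\Q^\perp$, one has $P\At P=PA_tP$. So
$\mu=\norm{\At}>\theta$ at every event. Let $\xi_0=\delta^2\eps/8$, let
$\sigma$ be the sign of $u_0^\top\At u_0$, and put
$D=\mu I-\sigma\At\succeq0$. Then $|u_0|_D^2\le\xi_0\mu$ and
$|\At u_0|\ge(1-\xi_0)\mu\ge\mu/\sqrt2$. Because $D$ commutes with $\At$,
\[
  |u|_D^2\le\frac{\mu^2|u_0|_D^2}{|\At u_0|^2}\le2\xi_0\mu .
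\]
Hence $u$ is $(\delta^2\eps/4)$-accurate for $\At$. In addition,
\begin{equation}\label{eq:trace}
  |Y^{1/2}u|^2=\frac{|A_tY^{-1/2}u_0|^2}{|\At u_0|^2}\le2\kappa^2 .
\end{equation}

\textit{Step 2 (Growth).}
Growth replaces $Z=Y^{-1}$ by $Z^{1/2}(I-\gamma uu^\top)Z^{1/2}$, where
$\gamma=\delta/(1+\delta)\ge\delta(1-\delta)$. By Lemma~\ref{lem:gate},
$\Psi$ falls by at least
\[
  \frac{\gamma\eps}{2}\Bigl(\sqrt{1-\delta}-\frac\delta2\Bigr)^2
  \ge\frac{\delta\eps}{2}(1-\delta)(1-2\delta)
  \ge\frac{\delta\eps}{2}(1-3\delta).
\]
The term $\beta\log\det Y$ rises by
$\beta\log(1+\delta)\le\frac{\delta\eps}{2}(1-4\delta)$. So $W$ falls by at
least $\delta^2\eps/2$.

\textit{Step 3 (Pruning).}
Suppose that pruning occurs at event $j$. Let
$r=\rank(Y-I)\ge\lceil j/T\rceil+1$, let $y>1$ be the divisor, and let $Y'$
be the result. Then $Y'\succeq I$ and $\log\det Y'=\log\det Y-r\log y$. Also
$Y'^{-1}\preceq yY^{-1}$, so $\Psi$ rises by at most $k\log y$. The change
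in $W$ is at most $(k-\beta r)\log y$, which is not positive when
$r\ge k/\beta$. Together with Step 2 this proves (i), since $W$ depends only
on $Y$.

\textit{Step 4 (Counting).}
Growth raises $\rank(Y-I)$ by at most one, and pruning lowers it by at least
one. By induction the rank after event $j$ is at most $\lceil j/T\rceil$.

Put $b=\lceil k/\beta\rceil-1$, so that $2\le b<k/\beta$, and put
$j_0=(b-1)T$. Part (i) applies to every event $j>j_0$. Suppose that event
$j_0$ occurs. Just after it, $Y-I$ has rank at most $b-1$. Its trace is at
most $2\delta\kappa^2j_0$, by \eqref{eq:trace} and because pruning lowers the
trace. The arithmetic--geometric mean inequality gives
\[
  \log\det Y\le(b-1)\log(1+2\delta\kappa^2T)\le3(b-1)\log\Lambda .
\]
The last step uses $T\le2\delta^{-3}\log\Lambda$ and
$1+4\Lambda^2\log\Lambda\le\Lambda^3$, which holds for $\Lambda\ge10$. Since
$\beta b<k$ and $\Psi\le3k\log\Lambda$, at this moment
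$W\le6k\log\Lambda$.

As $W\ge0$, the total number $N$ of events satisfies
\[
  N\le j_0+\frac{12k\log\Lambda}{\delta^2\eps}
  \le\Bigl(b-1+\frac{12\delta k}{\eps}\Bigr)T .
\]
This also holds if event $j_0$ never occurs. Consequently
\[
  \Bigl\lceil\frac NT\Bigr\rceil\le b+\frac{12\delta k}{\eps}
  \le\Bigl(\frac{2}{1-4\delta}+12\delta\Bigr)\frac k\eps
  \le(2+26\delta)\frac k\eps .
\]
This is the size bound in (iii). Multiplying by
$T\le2\delta^{-3}\log\Lambda$ gives (ii). In particular every inner loop
ends, and its exit condition is sufficiency. \qed

\subsection{Proof of Theorem~\ref{thm:law} (Head-Count Law)}

In both parts let $V$ attain the relevant width $k$, and put
$\tau=(1-\eps/2)\theta$.

\textit{Part (i).}
The parameter of Lemma~\ref{lem:gate} satisfies
$1+L\le2\kappa(1+2\kappa/\eps)\le6\kappa^2/\eps$. The projector $P$ only
decreases, so $\Psi(P)$ never rises. Consider a birth at one of the chosen
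steps, and let $u$ be the accurate probe. The new projector $P'$ satisfies
$P'\preceq P-uu^\top$. By the lemma with $Z=P$ and $\gamma=1$, the function
$\Psi$ falls by at least
$\frac12(\sqrt{\eps/2}-\sqrt{\eps/8})^2=\eps/16$. Its total fall is at most
$k\log(1+L)$, which gives the bound.

\textit{Part (ii).}
Now take $L=16\kappa^2/\eps^2$. Condition on the history up to a birth, just
before $g$ is drawn. Write $A=A_t$ and
\[
  \At=PAP,\qquad J=(I+LP\Pi P)^{-1},\qquad F=J^{1/2}P .
\]
Then $\norm F\le1$ and $\norm{F\Pi}^2=\norm{I-J}/L\le1/L$. The decomposition
$A=(I-\Pi)A(I-\Pi)+\Pi A+(I-\Pi)A\Pi$ yields
\[
  \norm{J^{1/2}\At J^{1/2}}_F=\norm{FAF^\top}_F\le\phi+2\Gamma/\sqrt L=\tau .
\]
Expanding the inequality $\tr\bigl(\At(I-J)\At(I-J)\bigr)\ge0$ gives
\[
  2\tr\bigl(\At^2(I-J)\bigr)\ge\tr\At^2-\tr(\At J\At J)\ge\norm{\At}_F^2-\tau^2 .
\]
Put $C=(I-J)^{1/2}\At$, so that the left side equals $2\norm C_F^2$. For the
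random probe, the quantity $1-h$ in \eqref{eq:det} is $|Cg|^2/|\At g|^2$.

If $\sigma_i$ are the singular values of $C$, then $|Cg|$ has the law of
$(\sum_i\sigma_i^2g_i^2)^{1/2}$. By concavity of the square root, this
quantity is at least $\sum_i\sigma_i^2|g_i|/\norm C_F$. Hence
$\mathbb E|Cg|\ge\sqrt{2/\pi}\,\norm C_F$. The Cauchy--Schwarz inequality
now gives
\[
  \mathbb E(1-h)\ge\frac{(\mathbb E|Cg|)^2}{\mathbb E|\At g|^2}
  \ge\frac1\pi\Bigl(1-\frac{\tau^2}{\theta^2}\Bigr)
  \ge\frac{3\eps}{4\pi}\ge\frac\eps5 .
\]
By \eqref{eq:det}, the sum of $1-h$ over all births is always at most
$k\log(1+L)$. Whether the $j$th birth occurs is decided before its Gaussian
vector is drawn. Taking expectations therefore bounds the expected number of
births by $(5k/\eps)\log(1+L)$. \qed

\subsection{Proof of Theorem~\ref{thm:oja} (One-Sided Gates)}

Put $\phi=\theta/2$ and let $V$ attain $k(\phi)$. With $z'=z-\Pi z$, one has
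$z^\top A_tz=z'^\top A_tz'+(\Pi z)^\top A_t(z+z')$. Hence
\begin{equation}\label{eq:form}
  |z^\top A_tz|\le\phi|z|^2+2\Gamma|\Pi z|\,|z| .
\end{equation}

\textit{Upper bound in (i).}
By \eqref{eq:form}, each captured direction has $|\Pi u|>1/(4\kappa)$. These
directions are orthonormal, so $\sum|\Pi u|^2\le k$. There are thus at most
$16k\kappa^2$ of them.

\textit{Upper bound in (ii).}
The potential is $\tr G^{1/4}\in[0,k]$, where $G=V^\top PV$. A birth on $u$
replaces $G$ by $G-qq^\top\succeq0$, where $q=(PV)^\top u\in\range G$. Put
$S=(P\Pi P)^{1/2}$ and $m=u^\top S^{1/2}u$. The map $X\mapsto\tr X^{1/4}$ is
concave on positive semidefinite operators on $\range G$, and it is
differentiable at $G$. So the potential falls by at least
\[
  \tfrac14\,q^\top G^{-3/4}q=\tfrac14\,u^\top(P\Pi P)^{1/4}u=m/4 ,
\]
where the first equality follows from the singular value decomposition of
$PV$. It remains to bound $m$ from below.

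Let $\lambda=\lmax(\Ares)>\theta$ and $\rho=(\lambda-\phi)/(4\Gamma)$. Then
$1/(8\kappa)\le\rho\le1/4$ and
$\lambda+\phi\le3(\lambda-\phi)=12\Gamma\rho$. Decompose
$u=w+\sum_{i\ge0}u_i$ according to the spectrum of $S$. The component $w$
corresponds to $[0,\rho]$, and $u_i$ to
$(4^{-i-1},4^{-i}]\cap(\rho,1]$. All components lie in $\Q^\perp$, where
$|\Pi z|=|Sz|$.

Put $D=\lambda I-\Ares\succeq0$. If $u_i\ne0$ then $\rho<4^{-i}$, so
\eqref{eq:form} gives
\[
  |w|_D^2\ge2\Gamma\rho|w|^2,\qquad
  |u_i|_D^2\le(\lambda+\phi+2\Gamma4^{-i})|u_i|^2\le14\,\Gamma4^{-i}|u_i|^2 .
\]
Since $Du=0$, one has $|w|_D\le\sum_i|u_i|_D$. Also
$\sum_i2^{-i}|u_i|^2\le2m$. By the Cauchy--Schwarz inequality,
\[
  2\Gamma\rho|w|^2\le14\,\Gamma\Bigl(\sum_i2^{-i}|u_i|\Bigr)^2
  \le14\,\Gamma\Bigl(\sum_i2^{-i}\Bigr)\Bigl(\sum_i2^{-i}|u_i|^2\Bigr)
  \le56\,\Gamma m .
\]
Furthermore $\rho\sum_i|u_i|^2\le\sqrt\rho\sum_i|u_i|^2\le m$. Adding the two
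estimates gives $\rho\le29m$. Each birth therefore lowers the potential by at
least $1/(928\kappa)$.

\textit{Lower bounds.}
It suffices to treat $k=1$ and to repeat the construction in $k$ orthogonal
blocks. Take orthonormal vectors $v,w_1,w_2,\dots$. Before step $t$, all
captured directions will lie in the span of $v,w_1,\dots,w_{t-1}$. Write
$Pv=s\hat v$ with $|\hat v|=1$, so that $\hat v\perp w_t$. Initially $s=1$,
and the construction continues while $s^2\ge1/2$. Capturing
$u=\alpha\hat v+\sqrt{1-\alpha^2}\,w_t$ lowers $s^2$ by $\alpha^2s^2$. Every
quadratic form below vanishes on $v^\perp$, so $k(0)\le1$.

For (i), take $A_t=\Gamma(vw_t^\top+w_tv^\top)$ and $\alpha=1/(\kappa s)$.
Then $u^\top A_tu=2\theta\sqrt{1-\alpha^2}>\theta$, and $s^2$ falls by
$\kappa^{-2}$. At least $\kappa^2/2$ births occur.

For (ii), take
\[
  A_t=-\frac\Gamma2vv^\top+a(vw_t^\top+w_tv^\top),\qquad
  a=\Bigl(\frac{4\theta^2}{s^2}+\Gamma\theta\Bigr)^{1/2}.
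\]
Since $\kappa\ge8$, one has $a^2\le8\theta^2+\Gamma\theta\le\Gamma^2/4$, so
$\norm{A_t}\le\Gamma$. The residual operator is supported on the plane
spanned by $\hat v,w_t$, where its matrix is
\[
  \begin{pmatrix}-\Gamma s^2/2&as\\ as&0\end{pmatrix}.
\]
Its eigenvalues are $2\theta$ and $-2\theta-\Gamma s^2/2$. The eigenvector
for $2\theta$ has $\alpha^2=4\theta^2/(4\theta^2+a^2s^2)\le4/(\kappa s^2)$.
Thus $s^2$ falls by at most $4/\kappa$ per birth, and at least $\kappa/8$
births occur. On this same sequence the bidirectional rule captures the span
of $v,w_1$ at the first step. All later residuals in the block then
vanish. \qed

\subsection{Proof of Theorem~\ref{thm:lower} (Lower Bounds)}

\textit{Part (i).}
The construction uses a triangular representation of the kind employed in
\cite{binev,dpw}. Put
\[
  m=\Bigl\lceil\frac{\log\bigl((\Gamma-\phi)/(\theta-\phi)\bigr)}{\log(\theta/\phi)}\Bigr\rceil
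  \ge\frac1{4\eps}\log\frac\kappa\eps .
\]
The inequality follows from $\log(\theta/\phi)\le2\eps$ and
$(\Gamma-\phi)/(\theta-\phi)\ge\kappa/(2\eps)\ge\sqrt{\kappa/\eps}$. Since
$(\theta-\phi)(\theta/\phi)^{m-1}<\Gamma-\phi$, there is $\theta'>\theta$
such that
\[
  s_i^2:=(\theta'-\phi)(\theta'/\phi)^{i-1}\le\Gamma-\phi\qquad(1\le i\le m).
\]
Take orthonormal $v,w_1,\dots,w_m$ and put $b_i=s_iv+\sqrt\phi\,w_i$. These
vectors satisfy $|b_i|^2\le\Gamma$. If $v'$ is the projection of $v$ onto
their span, then $|b_i-s_iv'|\le\sqrt\phi$. Their Gram matrix is
$\phi I+ss^\top$, whose leading minor of order $i$ equals $(\theta')^i$. Its
Cholesky factor $C$ therefore has diagonal entries $\sqrt{\theta'}$.

For orthonormal $f_1,\dots,f_m\in\R^d$, put $a_i=\sum_{l\le i}C_{il}f_l$ and
$A_i=a_ia_i^\top$. The $a_i$ have the same Gram matrix as the $b_i$, so they
too lie within $\sqrt\phi$ of a line through the origin. Hence
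$k_F(\phi)\le1$, $\norm{A_i}_F\le\Gamma$ and $f_i^\top A_if_i=\theta'$.
Concatenate $k$ such blocks, using a uniformly random orthonormal frame
$f_1,\dots,f_{km}$.

Let $P$ be the projector just before step $t$. Given the earlier vectors and
the rule's randomness, $f_t$ is uniform on the unit sphere of a space of
dimension at least $d-km$. While fewer than $km$ births have occurred,
$\dim\Q\le2km$. The conditional mean of $|(I-P)f_t|^2$ is then at most
$2km/(d-km)$. For large $d$, Markov's inequality and a union bound show that
the following holds with probability at least $1/2$: at all such steps,
\[
  (Pf_t)^\top A_t(Pf_t)\ge\theta'-2\Gamma|(I-P)f_t|>\theta .
\]
Pruning leaves $Pf_t$ in $\Q^\perp$, so each such step requires a birth.
Thus at least $km$ births occur. Averaging over the frame gives a fixed
sequence.

\textit{Part (ii).}
Fix a subspace $E$ of dimension $m=K+1$. Since $\eps<(1-\delta)k/m$, there
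is $\theta'\in(\theta,\Gamma]$ with $1-\phi/\theta'\le(1-\delta)k/m$. At each
step choose a unit vector $x_t\in E\cap\Q^\perp$ and present
$A_t=\theta'x_tx_t^\top$. This forces a birth. Continue for
$N=\lceil e^{\delta^2k/4}\rceil-1$ steps.

If $m\le k$, the subspace $E$ shows that $k(\phi)\le k$. Otherwise let $\Pi$
project onto a uniformly random $k$-dimensional subspace of $E$. By
\cite[Lemma 2.2]{dg}, every unit vector $x\in E$ satisfies
\[
  \Pr\bigl[|\Pi x|^2\le(1-\delta)k/m\bigr]
  \le e^{k(\delta+\log(1-\delta))/2}\le e^{-\delta^2k/4}.
\]
As $N<e^{\delta^2k/4}$, some $\Pi$ has $|\Pi x_t|^2>(1-\delta)k/m$ for every
$t$. For this choice,
$\norm{(I-\Pi)A_t(I-\Pi)}=\theta'(1-|\Pi x_t|^2)\le\phi$.

\textit{Part (iii).}
Given a graph on $\{1,\dots,d\}$, assign to each edge $ij$ the operator
$\Gamma(e_ie_j^\top+e_je_i^\top)$. The coordinate subspace of a vertex cover
is $0$-sufficient for all of them, so $k(0)$ is at most the minimum size of a
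cover. Repeatedly present an edge for which $\Q$ is not $\theta$-sufficient.
Each such edge forces a change. After polynomially many steps, $\Q$ is
therefore sufficient for every edge.

Since $\norm{ab^\top+ba^\top}\ge|a|\,|b|$, each edge then has
$|Pe_i|\,|Pe_j|\le1/\kappa$. So $U=\{i:|Pe_i|^2\le1/\kappa\}$ is a vertex
cover, and $(1-1/\kappa)|U|\le\tr(I-P)=\dim\Q$. This approximates minimum
vertex cover within the constant $(2-c)/(1-1/\kappa)<2$. Under the Unique
Games Conjecture, approximating it within any constant below two is NP-hard
\cite{kr}. \qed

\end{document}
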